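# A sharp signal-to-noise threshold for generalized maximum likelihood and empirical Bayes tuning of long FIR models under coloured noise

Claude

*Autonomous unpublished manuscript*

**Abstract—** For a fixed model order and white noise, the generalized maximum likelihood (GML) and empirical Bayes (EB) hyper-parameter estimators are asymptotically equivalent. We show that this equivalence, and consistency itself, can fail when the noise is coloured and the finite impulse response (FIR) order is a fixed fraction of the sample size $N$. We consider the TC and DC kernels, stationary Gaussian noise, and a class of open-loop inputs that contains filtered Gaussian white noise and full-period multisines with positive spectra. Each estimator has a sharp threshold on the signal-to-noise ratio. Above it, the mean squared output error is $O(\log^2N/N)$. Below it, the error stays bounded away from zero. Whenever the GML threshold is bounded away from zero, it is strictly higher than that of EB with the true or the least squares noise variance, and the gap can be arbitrarily large. For multisines we find the limits of the thresholds. With a flat multisine, the TC kernel and first-order autoregressive noise, these limits are positive exactly when the noise pole exceeds $1/3$. A cap on the degrees of freedom removes the threshold without any noise model.

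**Index Terms—** Regularized system identification, generalized maximum likelihood, empirical Bayes, coloured noise, consistency, phase transition.

## I. Introduction

Kernel-based regularization estimates a long impulse response by penalized least squares and lets the marginal likelihood decide how much of the response the data support [1], [2]. Its appeal is that the model order can simply be taken large. The noise is usually modelled as white. This looks harmless, since in open loop an output-error estimate of fixed order remains consistent under coloured noise [3, Ch. 8].

The asymptotic theory of the method has concentrated on fixed order and white noise. It covers the limit and the limit distribution of the EB estimator [4]–[6] and its excess mean squared error [7], [8]. In this setting Zhang, Chen and Mu [9] showed that GML, which maximizes the likelihood over the noise variance as well, has the same limit as EB with the least squares variance estimate (EBLS). In their simulations GML did better when the order was comparable to the sample size. They left open what distinguishes the two estimators.

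This paper answers that question when the order is a fraction $\gamma\in(0,1)$ of the sample size and the noise is stationary and Gaussian. The answer comes from a first-order phenomenon that fixed-order theory cannot see. A slowly decaying kernel gives the output a covariance that can imitate coloured noise. The likelihood then has to choose between using the kernel to describe the system and using it to describe the noise. For the TC and DC kernels, and the inputs of Assumption 2, we prove the following.

- The choice is decided by a sharp threshold on the signal-to-noise ratio (SNR). The estimate is nearly parametrically accurate above it and inconsistent below it (Theorem 1).
- The threshold is positive under simple conditions on the noise spectrum. For Gaussian and multisine inputs, first-order ARX systems make it arbitrarily large (Theorem 2). For multisines it has an explicit limit (Theorem 3).
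- When the GML threshold is bounded away from zero, there is a range of SNRs in which EBLS is consistent and GML is not. This range can be arbitrarily wide (Theorem 4).

Correlated errors are known to disturb smoothing parameter selection in curve estimation [10], [11], although likelihood-based selection tolerates moderate misspecification [12]. Inconsistency of Bayesian regression under a wrong noise model appears in [13]. In system identification, the noise can be modelled through a regularized predictor [14]. To our knowledge, no consistency threshold for regularized impulse response estimation, and no first-order separation of GML from EBLS, was known.

Section II describes the model and Section III the estimators. Section IV states the results, Section V evaluates them in an example, and Section VI concludes. The proofs are in the Appendix.

## II. Regularized least squares estimators

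Let $G_0(q^{-1})=\sum_{k\ge1}g_k^0q^{-k}$. As in [9], we use the FIR model
$$Y=\Phi\theta_0+V,\qquad \theta_0=[g_1^0,\dots,g_n^0]^T,\qquad \Phi=[u_{k-j}]_{k\le N,\ j\le n}.\tag{1}$$
Write $z=e^{-i\omega}$ and $\langle\psi\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\psi\,d\omega$. Let $T_m(\psi)$ be the $m\times m$ Toeplitz matrix with symbol $\psi$.

**Assumption 1:**

(i) $n/N\to\gamma\in(0,1)$.

(ii) $G_0\neq0$, and $|g_k^0|\le C\varrho^k$ for some $\varrho<1$.

(iii) The noise is a zero-mean stationary Gaussian process with continuous spectrum $f$ and variance $\sigma^2=\langle f\rangle>0$. Its covariance matrix is $\Sigma=T_N(f)$.

Put $x_j=N^{-1/2}[u_{1-j},\dots,u_{N-j}]^T$, $X=\Phi/\sqrt N=[x_1,\dots,x_n]$ and $R=X^TX$. Let $\varphi>0$ be a spectrum with absolutely summable covariances $r_u(\cdot)$.

**Assumption 2:** The input is deterministic, may depend on $N$, and satisfies, for large $N$:

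(i) $\max_{i,j\le n+1}|x_i^Tx_j-r_u(i-j)|\to0$ and $\max_{-n\le k<N}|u_k|=o(\sqrt N)$;

(ii) $\max_{j\le n+1}\|X^Tx_j\|\le C$;

(iii) $\log\det R\ge-CN$.

Random inputs independent of the noise are handled by conditioning.

**Proposition 1:** Under Assumption 1(i), Assumption 2 holds

(a) almost surely for a zero-mean stationary Gaussian input with spectrum $\varphi$;

(b) for the multisine $u_k=N^{-1/2}\sum_{l=0}^{N-1}\varphi(2\pi l/N)^{1/2}e^{i(2\pi lk/N+\vartheta_l)}$, with any phases that make $u$ real and $\max_k|u_k|=o(\sqrt N)$.

We call these the *Gaussian* and *multisine* inputs. The SNR is
$$S=\langle\varphi|G_0|^2\rangle/\sigma^2>0.$$

We absorb the noise variance into the kernel matrix $P=P(\eta)$. The regularized least squares estimate is then
$$\widehat\theta=P\Phi^TQ^{-1}Y,\qquad Q=I_N+A,\qquad A=\Phi P\Phi^T.$$
The kernels are those of [2]:
$$\text{DC}:\ P_{jk}=\bar c\,\alpha^{(j+k)/2}\rho^{|j-k|},\qquad \text{TC}:\ P_{jk}=\bar c\,\alpha^{\max(j,k)}.$$
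The hyper-parameter $\eta$ ranges over the whole set $\Omega$ given by $\bar c\ge0$, $0\le\alpha\le1$, $|\rho|\le1$. TC is the case $\rho=\sqrt\alpha$ of DC.

## III. Review of the EB and GML hyper-parameter estimators

Given a value $\varsigma_N>0$ for the noise variance, EB minimizes
$$\mathscr C_{\rm eb}(\eta)=Y^TQ^{-1}Y/\varsigma_N+\log\det Q.$$
GML [15], [9] maximizes the likelihood over the variance too, and so minimizes
$$\mathscr C_{\rm gml}(\eta)=N\log(Y^TQ^{-1}Y/N)+\log\det Q.$$
Since $\Omega$ is not compact, an *estimate* $\widehat\eta$ means any point whose cost is within $1$ of the infimum.

We allow any data-dependent $\varsigma_N$ with $\varsigma_N\to\kappa\sigma^2$ almost surely, where $0<\kappa<\infty$. EBLS uses
$$\widehat\sigma^2_{\rm ls}=\|(I-\Pi)Y\|^2/(N-n),$$
where $\Pi$ is the orthogonal projector onto the range of $\Phi$. Although a fraction $\gamma$ of the data is projected out, the colour of the noise causes no asymptotic bias.

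**Proposition 2:** Under Assumptions 1 and 2, $\operatorname{Tr}(\Sigma\Pi)/N\to\gamma\sigma^2$, and $\widehat\sigma^2_{\rm ls}\to\sigma^2$ almost surely.

Thus EBLS and EB with the true variance both have $\kappa=1$.

## IV. Main results

### A. The threshold

Let $\mu=\Phi\theta_0$ and $H=I-Q^{-1}$. Define the following deterministic functions of $\eta$:
$$B=\frac{\mu^TQ^{-1}\mu}{\|\mu\|^2},\qquad M=\frac{\operatorname{Tr}(\Sigma H)}{N\sigma^2},\qquad D=\frac{\log\det Q}{N},\qquad d=\frac{\operatorname{Tr}H}{N}.$$
Here $B\in(0,1]$ measures the signal left unexplained, $M\in[0,1]$ the noise absorbed by the fit, and $D$ the complexity charge. The thresholds are
$$\tau_N^{\rm gml}=\sup_{\eta\in\Omega}\frac{M-(1-e^{-D})}{B},\qquad \tau_N^{\rm eb}(\kappa)=\sup_{\eta\in\Omega}\frac{M-\kappa D}{B}.\tag{2}$$
They are nonnegative, as $\bar c=0$ shows. They do not depend on the gain of $G_0$ or on the level of the noise.

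**Theorem 1:** Let Assumptions 1 and 2 hold, and use the TC or DC kernel. Tune it by GML or EB, and let $\tau_N$ be the corresponding threshold. Then $\tau_N$ is bounded. For each $\epsilon>0$ there are $c,C>0$ such that, almost surely, the following hold for all large $N$.

(i) If $S\ge\tau_N+\epsilon$, then
$$\tfrac1N\|\Phi(\widehat\theta-\theta_0)\|^2\le C\log^2N/N.$$

(ii) If $S\le\tau_N-\epsilon$, then
$$\tfrac1N\|\Phi(\widehat\theta-\theta_0)\|^2\ge c\quad\text{and}\quad\|\widehat\theta-\theta_0\|^2\ge c.$$

### B. When the threshold is positive

**Theorem 2:** Let Assumptions 1 and 2 hold.

(i) For both kernels, $\tau_N^{\rm eb}(\kappa)=0$ if $\max f\le\kappa\sigma^2$, and $\tau_N^{\rm gml}=0$ if the noise is white.

(ii) For the DC kernel, $\liminf\tau_N^{\rm eb}(\kappa)>0$ if $\langle(f-\kappa\sigma^2)\varphi/|1-\rho z|^2\rangle>0$ for some $|\rho|<1$. In particular, this holds if $f(0)>\kappa\sigma^2$ or $f(\pi)>\kappa\sigma^2$.

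(iii) For the TC kernel, $\liminf\tau_N^{\rm eb}(\kappa)>0$ if $f(0)>2\kappa\sigma^2$.

(iv) Let the input be Gaussian or a multisine. Let $G_0$ and $f$ be those of the ARX system
$$y_k=p\,y_{k-1}+g\,u_{k-1}+e_k,\tag{3}$$
with $g\ne0$ and $e$ white. There are $c>0$ and $p_0<1$, depending only on $\gamma$ and $\varphi$, such that for both kernels and each $p\in(p_0,1)$, almost surely,
$$\liminf\tau_N^{\rm eb}(1)\ge c(1-p)^{-2}.$$

Since $1-e^{-D}\le D$, we have $\tau_N^{\rm gml}\ge\tau_N^{\rm eb}(1)$. The lower bounds with $\kappa=1$ therefore apply to GML as well. By (iv), no SNR is high enough to protect all first-order systems.

Under white noise, (i)–(iii) show where GML has the advantage. Its threshold is zero, while an underestimated variance gives EB a positive threshold: $\kappa<1$ suffices for DC, and $\kappa<1/2$ for TC.

The failure is not caused by truncating the impulse response.

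**Proposition 3:** Let the input be Gaussian. Replace Assumption 1(i) by $n/N\to\gamma\in[1,\infty]$, or by $n=\infty$ (with $\alpha<1$). Suppose that the condition in Theorem 2(ii) or (iii), according to the kernel, holds with $\kappa=1$. Then there are $S_0,c>0$ such that, if $S<S_0$, any GML estimate satisfies $\|\Phi(\widehat\theta-\theta_0)\|^2/N\ge c$ with probability tending to one.

### C. The limit for multisine inputs

For $a\ge0$, $b>0$ and $|\rho|\le1$, put $h_t=be^{-at}\varphi/|1-\rho z|^2$ and
$$\mathcal M=\frac1{\sigma^2}\int_0^\gamma\Big\langle\frac{fh_t}{1+h_t}\Big\rangle dt,\qquad \mathcal D=\int_0^\gamma\langle\log(1+h_t)\rangle\,dt.$$
With $G_\theta=\sum_k\theta_kz^k$, put
$$\mathcal B=\frac{1}{\langle\varphi|G_0|^2\rangle}\min_{\theta\in\ell^2}\Big\{\langle\varphi|G_0-G_\theta|^2\rangle+\frac1b\Big[(1-\rho^2)\theta_1^2+\sum_{k\ge2}(\theta_k-\rho\theta_{k-1})^2\Big]\Big\}.$$

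**Theorem 3:** Under Assumption 1 and with a multisine input,
$$\tau_N^{\rm gml}\to\tau^{\rm gml}=\sup\frac{(\mathcal M-1+e^{-\mathcal D})_+}{\mathcal B},\qquad \tau_N^{\rm eb}(\kappa)\to\tau^{\rm eb}(\kappa)=\sup\frac{(\mathcal M-\kappa\mathcal D)_+}{\mathcal B}.$$
The suprema are over $(a,b,\rho)$ for DC, and over $(a,b)$ with $\rho=1$ for TC.

**Corollary 1:** In Theorem 3, let $\varphi\equiv1$ and let the noise have covariances $\sigma^2p^{|k|}$, $|p|<1$. For TC, each of $\tau^{\rm gml}$ and $\tau^{\rm eb}(1)$ is positive if and only if $p>1/3$. For DC, each is positive if and only if $p\ne0$.

The value $1/3$ is also the correlation above which exponential smoothing predicts this noise better than its mean does [16].

### D. GML versus EBLS, and a remedy

**Theorem 4:**

(i) Let Assumptions 1 and 2 hold, and use either kernel. For each $\epsilon>0$ there is $c>0$ such that, for large $N$,
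$$\tau_N^{\rm gml}\ge\epsilon\quad\Longrightarrow\quad\tau_N^{\rm gml}\ge\tau_N^{\rm eb}(1)+c.$$

(ii) There is an absolute constant $C_0$ with the following property. For every $K$, there are $\gamma$, $f$ and a multisine input such that, for $G_0=q^{-1}$ and the TC kernel, $\tau^{\rm eb}(1)\le C_0$ and $\tau^{\rm gml}\ge K$.

Between the two thresholds, EBLS converges at the rate $\log^2N/N$ and GML does not converge. GML lowers its variance estimate as the kernel absorbs noise, and this rewards further absorption.

**Corollary 2:** Under Assumptions 1 and 2, minimize either criterion, for either kernel, subject to $\operatorname{Tr}H(\eta)\le\sqrt N$. Then the bound in Theorem 1(i) holds for every $S>0$. When $S\ge\tau_N+\epsilon$, the unconstrained estimate itself satisfies the constraint, almost surely for large $N$.

## V. Numerical illustration

The numbers below come from evaluating Theorem 3, not from simulation. Take system (3) with $p=0.9$, a flat multisine and the TC kernel. Choose $b=3.2$ and $a\gamma=\log288$. Then $be^{-at}=(1-s)^2/s$, where $s$ runs from $0.2$ to $0.9$. By (15) in the Appendix,
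$$\mathcal M=\frac{\gamma}{\log288}\int_{0.2}^{0.9}\frac{1+ps}{s(1-ps)}\,ds>0.782\gamma,$$
$$\mathcal D=\frac{\gamma}{\log288}\int_{0.2}^{0.9}\frac{(1+s)\log(1/s)}{s(1-s)}\,ds<0.572\gamma.$$
Taking $G_\theta=G_0$ gives $\mathcal B\le(1-p)^2/b=1/320$. Hence $\tau^{\rm eb}(1)>67\gamma$, and $\tau^{\rm gml}>45$ when $\gamma=1/2$.

For this system and any $\gamma\in[0.15,1)$, both estimators are therefore inconsistent throughout the SNR range $[1,10]$ used in the white-noise experiments of [9].

## VI. Concluding remark

When the FIR order is proportional to the sample size, the treatment of the noise variance can decide whether the regularized estimate converges. GML is safe under white noise, but it is less robust than EBLS to coloured noise. A cap on the degrees of freedom protects both.

The results are asymptotic and do not cover the second-order stable spline kernel. For Gaussian inputs, Theorem 1 is sharp at the $N$-dependent value (2), but we have not proved that this value converges.

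## Appendix

The constants $c,C>0$ do not depend on $N$ or $\eta$, and $N$ is large. We use the Hanson–Wright inequality [17]: for a centred Gaussian vector $V$ with bounded covariance $\Sigma$ and a symmetric matrix $K$,
$$\Pr\big\{|V^TKV-\operatorname{Tr}\Sigma K|>C(\|K\|_F\sqrt t+\|K\|t)\big\}\le2e^{-t}.$$
We also use Szegő's theorem and the following standard fact [18]. Products of Toeplitz matrices with continuous symbols, and inverses when the symbol is positive, differ from the Toeplitz matrix of the resulting symbol by $o(\sqrt N)$ in Frobenius norm.

### A. Preliminaries

Let $J_m$ be the $m\times m$ lower shift, and let $\mathbf e_j$ denote coordinate vectors. Then
$$E:=J_NX-XJ_n=x_{n+1}\mathbf e_n^T-N^{-1/2}\mathbf e_1[u_{-1},\dots,u_{-n}].\tag{4}$$
This matrix has rank at most two and bounded norm.

Set
$$\beta=\rho\sqrt\alpha,\qquad b=N\bar c\alpha(1-\rho^2),\qquad b'=N\bar c\alpha\rho^2,$$
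and $L_m=I-\beta J_m$, $W=\operatorname{diag}(\alpha^{j-1})$. The kernel is the covariance of a first-order Markov chain (cf. [19]):
$$NP=L_n^{-1}\Lambda L_n^{-T},\qquad\Lambda=bW+b'\mathbf e_1\mathbf e_1^T.\tag{5}$$
We write $\Theta=(NP)^{-1}$ when $b>0$. The variational form of ridge regression gives
$$\tfrac1N\mu^TQ^{-1}\mu=\min\big\{\|X(\theta_0-\theta)\|^2+\|\nu\|^2:\ L_n\theta=\Lambda^{1/2}\nu\big\}.\tag{6}$$
By Assumption 2(i), $\|\mu\|^2/N\to\sigma^2S$.

Let $F=\max f/\sigma^2$. We have
$$M\le Fd,\qquad d\le1-e^{-D}\le D,\qquad ND\ge\log(1/B).\tag{7}$$
The second bound is the arithmetic–geometric mean inequality for $Q^{-1}$. The third follows from $B\ge1/\|Q\|$.

Write $\operatorname{pen}(D)=1-e^{-D}$ for GML and $\operatorname{pen}(D)=\kappa D$ for EB.

### B. Proof of Proposition 1

For the multisine, $x_i^Tx_j=\sum_lr_u(i-j+lN)$. Since $N-n\to\infty$, this gives (i) and $\|R-T_n(\varphi)\|\to0$, also with $n+1$ in place of $n$. Parts (ii) and (iii) follow.

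For the Gaussian input, (i) follows from Hanson–Wright, Gaussian tail bounds and a union bound.

For (ii), let $U_I=\sum_{k\in I}u_kz^k$, where $I$ is a window of at most $2N$ consecutive times. The variable $N^{-1/2}\|U_I\|_{L^4}$ has bounded mean. It is $CN^{-1/4}$-Lipschitz in $u$, because $\|U_I\|_{L^4}^4\le2N\|u\|^4$. By Gaussian concentration, it exceeds a constant with probability at most $e^{-c\sqrt N}$. The numbers $Nx_i^Tx_j$, $i\le n$, are Fourier coefficients of $U_I\overline{U_{I_j}}$, where $I$ is the whole record and $I_j$ is the window of $x_j$. Hence $\|X^Tx_j\|\le\|U_I\|_{L^4}\|U_{I_j}\|_{L^4}/N$, and a union bound gives (ii).

For (iii) we pass to Fourier coordinates, as in [20]. Embed the covariance in a circulant of size $m=4N+1$. Its eigenvalues $\lambda_l$ are values of a partial Fourier sum of $\varphi$, so they lie in $[c,C]$. Thus $u$ has the law of $\sum_l\lambda_l^{1/2}\zeta_l\psi_l$, where $(\psi_l)$ is the real orthonormal Fourier basis and the $\zeta_l$ are independent standard normals.

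Each sinusoid contributes a matrix of rank at most two to $X$. By Cauchy–Binet, $\det R$ has degree at most four in each $\zeta_l$. The impulse $u=\sqrt N\delta_0$ has coordinates $|\zeta_l^*|\le C$ and gives $\det R=1$.

For any polynomial $q$ of degree at most four and any $|\zeta^*|\le C$, factorization and Hölder's inequality give
$$\mathbb E\Big|\frac{q(\zeta^*)}{q(\zeta)}\Big|^{1/8}\le\sup_{x\in\mathbb R}\mathbb E\Big(1+\frac{|\zeta-\zeta^*|}{|\zeta-x|}\Big)^{1/2}\le C.$$
Replacing the $\zeta_l^*$ by the $\zeta_l$ one at a time yields $\mathbb E(\det R)^{-1/8}\le C^m$. Markov's inequality and Borel–Cantelli give (iii). ∎

### C. Proof of Proposition 2

By uniform approximation of $f$, it suffices to prove $\operatorname{Tr}(J_N^m\Pi)=o(N)$ for each fixed $m\ge1$. Put
$$\Pi_\epsilon=X(R+\epsilon I)^{-1}X^T,\qquad q_\epsilon=\epsilon\operatorname{Tr}(R+\epsilon I)^{-1}.$$
The trace norm of $\Pi-\Pi_\epsilon$ is $q_\epsilon$.

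By (4), $J_N^mX-XJ_n^m$ has bounded trace norm. Also $\|(R+\epsilon I)^{-1}X^T\|\le\epsilon^{-1/2}$ and $\operatorname{Tr}J_n^m=0$. Therefore
$$|\operatorname{Tr}(J_N^m\Pi)|\le q_\epsilon+|\operatorname{Tr}((R+\epsilon I)^{-1}RJ_n^m)|+C\epsilon^{-1/2}\le2q_\epsilon+C\epsilon^{-1/2}.$$

By Assumption 2(iii) and $\operatorname{Tr}R\le CN$, at most $CN/\log(1/\epsilon)$ eigenvalues of $R$ lie below $\sqrt\epsilon$. So $q_\epsilon/N\le C/\log(1/\epsilon)+\sqrt\epsilon$. Let $N\to\infty$ and then $\epsilon\to0$.

The second claim follows from Hanson–Wright applied to $V^T(I-\Pi)V$. ∎

### D. Three lemmas

**Lemma 1:** Let $w_j=\min\{1,(b\alpha^{j-1})^{1/3}\}$. Then
$$Nd\le C\Big(1+\sum_{j\le n}w_j\Big).\tag{8}$$
If $b\ge2$, let $k$ be the number of $j\le n$ with $b\alpha^{j-1}\ge\sqrt b$. Then
$$Nd\le Ck,\qquad ND\ge c(k-1)\log(1+c\sqrt b).\tag{9}$$

*Proof.* Let $\mathcal K$ consist of $1$ and the indices $j$ at which $\lfloor w_1+\dots+w_j\rfloor$ increases. Then $|\mathcal K|\le1+\sum w_j$, and the $w_j$ sum to less than one over each gap of $\mathcal K$.

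Let $P'$ be the covariance of $\theta\sim\mathcal N(0,NP)$ conditional on $(\theta_j)_{j\in\mathcal K}$. The difference $NP-P'$ is positive semidefinite with rank at most $|\mathcal K|$. Hence
$$Nd\le|\mathcal K|+\operatorname{Tr}(XP'X^T).$$
By the Markov property, $P'$ is block diagonal over the gaps. For $j$ in the gap following $j_0\in\mathcal K$, (5) and $\beta^2\le\alpha$ give
$$P'_{jj}\le b\alpha^{j-1}(j-j_0)=w_j^3(j-j_0)\le w_j^2.$$
The last step uses that $(w_j)$ is nonincreasing. Each gap therefore contributes at most $(\sum w_j\|x_j\|)^2\le C$ to the trace. This proves (8).

If $k<n$, then $\alpha^k<b^{-1/2}$, so $w_j\le\min\{1,b^{(2-i)/6}\}$ for $j>ik$. Thus $\sum w_j\le Ck$, which also holds when $k=n$.

If $\theta$ is supported on the first $k-1$ lags, then $\theta^T\Theta\theta\le4\|\theta\|^2/\sqrt b$. So $NP$ dominates $\sqrt b/4$ times the projector onto these lags, and
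$$ND\ge\log\det(I+\sqrt b\,R_{k-1}/4),$$
where $R_m$ is the leading $m\times m$ block of $R$. Assumption 2 gives $\operatorname{Tr}R_m\ge cm$ and $\operatorname{Tr}R_m^2\le Cm$. By Cauchy–Schwarz, a fixed fraction of the eigenvalues of $R_m$ exceed a positive constant. This proves (9). ∎

The next lemma is the key step. It says that a kernel which explains almost all of the signal cannot profit from absorbing noise.

**Lemma 2:** There are $\delta>0$ and $\vartheta<1$ such that, for all large $N$ and all $\eta\in\Omega$,
$$B\le\delta\quad\Longrightarrow\quad M\le\vartheta\operatorname{pen}(D).$$

*Proof.* We first show that $B\to0$, along any sequence $(N,\eta_N)$ with $N\to\infty$, forces $D/d\to\infty$. After passing to subsequences, there are three cases.

*Case 1: $b\to\infty$.* If $k\ge2$, use (9). If $k=1$, use $Nd\le C$ and $ND\ge\log(1/B)$.

*Case 2: $b$ is bounded and $\alpha\le\alpha_0<1$.* By (8), $Nd\le C$, while $ND\ge\log(1/B)\to\infty$.

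*Case 3: $b$ is bounded, $\alpha\to1$ and $\rho\to\rho_*$.* We show that this case is impossible. The minimizer in (6) satisfies $X(\theta_0-\theta)\to0$ and $\nu\to0$. Hence $\xi=L_n\theta-\theta_1\mathbf e_1\to0$. If $|\rho_*|<1$, then $b+b'$ is bounded, so $\theta_1\to0$ too.

Apply $L_N$ to $X(\theta_0-\theta)$ and use $L_NX=XL_n-\beta E$. For some scalars $t,t'$,
$$XL_n\theta_0-X\xi-\theta_1x_1-t\,x_{n+1}-t'\mathbf e_1\to0.\tag{10}$$
The Gram matrix of $x_1,x_{n+1},\mathbf e_1$ tends to $\operatorname{diag}(r_u(0),r_u(0),1)$. The inner products of $X\xi$ with these vectors, and with every $x_i$, tend to zero. This follows from Assumption 2(ii) and $\|X^T\mathbf e_1\|\le\|x_n\|$. The vector $XL_n\theta_0$ is bounded. Therefore $\theta_1,t,t'$ are bounded, and we may assume $\theta_1\to t_*$.

Take the inner product of (10) with $x_i$, for fixed $i$. With $g_0^0=0$, the limit is
$$\sum_{j\ge1}r_u(i-j)\big(g_j^0-\rho_*g_{j-1}^0-t_*1_{\{j=1\}}\big)=0,\qquad i\ge1.$$
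Since $\varphi>0$, this forces $g_j^0=t_*\rho_*^{j-1}$. If $|\rho_*|<1$, we already know that $t_*=0$. If $|\rho_*|=1$, then $t_*=0$ because $g_j^0\to0$. Either way $G_0=0$, a contradiction.

Consequently, for every $K$ there is $\delta$ such that, for large $N$, $B\le\delta$ implies $M\le Fd\le FD/K$. This proves the lemma for EB.

For GML, fix $\vartheta<1$ with $\vartheta^2>\gamma$. Since $H\preceq\Pi$, Proposition 2 gives $M\le\vartheta^2$ for all $\eta$. Define $D_0$ by $\operatorname{pen}(D_0)=\vartheta$. If $D\ge D_0$, then $M\le\vartheta\operatorname{pen}(D)$. If $D\le D_0$, concavity gives $\operatorname{pen}(D)\ge\vartheta D/D_0$, and it suffices to take $K\ge FD_0/\vartheta^2$. ∎

Let $\ell=\log N/N$, and put
$$Z=\frac{Y^TQ^{-1}Y}{N\sigma^2},\qquad\chi=\frac{\|V\|^2}{N\sigma^2},\qquad S_N=\frac{\|\mu\|^2}{N\sigma^2}.$$
Then $\chi\to1$ almost surely, and $S_N\to S$.

**Lemma 3:** Almost surely, for large $N$ and all $\eta\in\Omega$, we have $V^THV\le CN(d+\ell)$ and
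$$|Z-\chi-S_NB+M|\le C\big(\sqrt{\ell(B+d)}+\ell\big).\tag{11}$$

*Proof.* The entries of $Q^{-1}$ lie in $[-1,1]$. They are ratios $\operatorname{adj}(Q)_{ij}/\det Q$ of polynomials of degree $O(N^2)$ in $(\bar c,\sqrt\alpha,\rho)$.

By [21], [22], $m$ real polynomials of degree at most $\Delta$ in three variables realize at most $(Cm\Delta)^3$ sign vectors in $\{-,0,+\}^m$. Apply this to the polynomials $\operatorname{adj}(Q)_{ij}-t\det Q$, for $t\in N^{-5}\mathbb Z\cap[-1,1]$. Choose one point of $\Omega$ for each sign vector that occurs in $\Omega$. The resulting $N^C$ matrices approximate every $Q^{-1}$ to within $N^{-4}$ in Frobenius norm.

At these points, use Hanson–Wright with $\|H\|_F^2\le Nd$, and the Gaussian tail bound with $\|Q^{-1}\mu\|^2\le CNB$. A union bound and Borel–Cantelli give
$$|V^THV-\operatorname{Tr}\Sigma H|\le CN(\sqrt{\ell d}+\ell),\qquad|\mu^TQ^{-1}V|\le CN\sqrt{\ell B}.$$
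Since $\|V\|^2+\|\mu\|^2\le CN$, passing to a general $\eta$ adds an error of at most $CN\ell$. Expanding $Y^TQ^{-1}Y$ proves (11). ∎

### E. Proofs of Theorem 1 and Corollary 2

By Lemma 2 and $M\le1$, we have $\tau_N\le1/\delta$. Put
$$\Gamma=SB+\operatorname{pen}(D)-M,\qquad\kappa_N=\varsigma_N/\sigma^2.$$

*Part (i).* If $B\le\delta$, then $\Gamma\ge SB+(1-\vartheta)\operatorname{pen}(D)$. If $B>\delta$, then $\Gamma\ge\epsilon B\ge\epsilon\delta$ and $\Gamma\ge\operatorname{pen}(D)-1$. In both cases,
$$\Gamma\ge c\,\big(B+\operatorname{pen}(D)\big).\tag{12}$$

Let $\eta_0$ be the TC point with $\bar c=1$ and a fixed $\alpha\in(\varrho^2,1)$. Taking $\theta=\theta_0$ in (6) gives $B(\eta_0)\le C/N$, and (8) gives $d(\eta_0)\le C\ell$. The inequality
$$\log(1+x)\le\big(1+\log(1+x)\big)\frac{x}{1+x}$$
and the bound $\|A\|\le N^C$ then give $D(\eta_0)\le C\ell'$, where $\ell'=\log^2N/N$. By (11), $Z(\eta_0)\le\chi+C\ell'$.

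Now compare the costs at $\widehat\eta$ and $\eta_0$, and evaluate all functions at $\widehat\eta$. For GML we obtain $Z\le e^{-D}(\chi+C\ell')$. For EB we obtain $Z+\kappa_ND\le\chi+C\ell'$. In both cases,
$$Z-\chi+(1+o(1))\operatorname{pen}(D)\le C\ell'.$$

Put $t=B+\operatorname{pen}(D)$. By (7), $d\le Ct$. So (11) and (12) yield
$$ct\le o(1)\,t+C\sqrt{\ell t}+C\ell',$$
and hence $B+d\le Ct\le C\ell'$.

Finally, $\Phi(\widehat\theta-\theta_0)=HV-Q^{-1}\mu$. Its squared norm is at most
$$2V^THV+2\mu^TQ^{-1}\mu\le CN\ell'.$$

*Part (ii).* Choose $\eta_1$ with $M-\operatorname{pen}(D)\ge(S+\epsilon/2)B$. Lemma 2 forces $B>\delta$, so $\Gamma(\eta_1)\le-\epsilon\delta/2$. Also $D(\eta_1)$ is bounded, since $\operatorname{pen}(D)\le M\le\gamma+o(1)$.

By (11), $Z=1-\operatorname{pen}(D)+\Gamma+o(1)$ at $\eta_1$. Comparing costs gives
$$Z(\widehat\eta)\le1+\Gamma(\eta_1)+o(1)\quad\text{for EB},$$
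$$Z(\widehat\eta)\le1+\Gamma(\eta_1)e^{D(\eta_1)}+o(1)\quad\text{for GML}.$$
At $\widehat\eta$ we have $\|Y-\Phi\widehat\theta\|^2=Y^TQ^{-2}Y\le N\sigma^2Z$. It follows that $\|Y-\Phi\widehat\theta\|^2\le\|V\|^2-cN$, and therefore
$$2V^T\Phi(\widehat\theta-\theta_0)\ge cN.$$
Almost surely $\|V\|^2\le CN$ and $\|\Phi^TV\|^2\le CN^2$ for large $N$. The latter follows from Hanson–Wright and $\|R\|_F^2\le CN$. Cauchy–Schwarz gives both lower bounds. ∎

*Corollary 2.* The constrained set contains $\eta_0$. On this set $M\le F/\sqrt N$, so by Lemma 2 the supremum in (2), restricted to it, is at most $F/(\delta\sqrt N)$. The proof of part (i) therefore applies with $\epsilon=S/2$. The last claim follows from $Nd(\widehat\eta)\le C\log^2N$. ∎

### F. Proofs of Theorem 2 and Proposition 3

Part (i) follows from (7), since $M=d$ for white noise. For (ii) and (iii), since $B\le1$, it suffices to find points with $M-\kappa D\ge c$.

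Take $\alpha=e^{-1/N}$, and write
$$L=L_N,\qquad A_0=XWX^T,\qquad\widetilde A=bL^{-1}A_0L^{-T}.$$
By (4) and (5), $A-\widetilde A$ has rank at most five. For the points used below, both matrices have norm at most $N^C$. Replacing $A$ by $\widetilde A$ thus changes $M$, $D$ and $d$ by $O(\ell)$. We make this replacement in (ii) and (iii).

Assumption 2(i) and trigonometric approximation show that, for continuous even $\psi$ and fixed $l$,
$$\frac1N\sum_j\big|x_j^TT_N(\psi)x_{j+l}-\langle\psi\varphi\cos l\omega\rangle\big|\to0.\tag{13}$$
With $\bar w=1-e^{-\gamma}$, (13) and Assumption 2(ii) give
$$\tfrac1N\operatorname{Tr}(T_N(\psi)A_0)\to\bar w\langle\psi\varphi\rangle,\qquad\|A_0\|_F^2\le CN.\tag{14}$$

*Part (ii).* Fix $\rho$. Use $H\succeq\widetilde A-\widetilde A^2$ and $ND\le\operatorname{Tr}\widetilde A$. By (14),
$$M-\kappa D\ge b\bar w\Big\langle\frac{(f/\sigma^2-\kappa)\varphi}{|1-\rho z|^2}\Big\rangle-Cb^2-o(1).$$
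This is bounded below by a positive constant for a small fixed $b$. The special cases follow by letting $\rho\to\pm1$, since the Poisson kernel concentrates at $0$ or $\pi$.

*Part (iii).* We first record some identities. For $x=(1-s)^2/s$ with $0<s<1$, we have $x+|1-z|^2=|1-sz|^2/s$. Hence, for $h=x/|1-z|^2$,
$$\langle\log(1+h)\rangle=-\log s\le\sqrt x,\qquad\frac h{1+h}=\frac{(1-s)^2}{|1-sz|^2}.\tag{15}$$

For TC we have $\beta=\alpha\to1$. The function $D(b)=N^{-1}\log\det(LL^T+bA_0)$ is concave in $b$, with $D(0)=0$ and $bD'(b)=d(b)$. We need three estimates.

First, apply the tangent inequality for $\log\det$ at $LL^T+bI$. By (14) and (15), for fixed $b$,
$$D(b)\le\langle\log(|1-z|^2+b)\rangle+b\Big\langle\frac{\varphi}{|1-z|^2+b}\Big\rangle+o(1)\le(1+\max\varphi)\sqrt b+o(1).\tag{16}$$

Second, replace $(LL^T)^{-1}$ by the smaller matrix $(LL^T+tI)^{-1}$ and use $\log(1+x)\ge x-x^2$. For fixed $b,t>0$,
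$$D(b)\ge b\bar w\Big\langle\frac{\varphi}{|1-z|^2+t}\Big\rangle-Cb^2/t^2-o(1).$$
The average diverges as $t\to0$. Hence $\liminf_ND(b)/b\to\infty$ as $b\to0$.

Third, choose $F_0\in(2\kappa,f(0)/\sigma^2)$. By continuity, $f/\sigma^2\ge F_0-C_1|1-z|^2$ for some $C_1>0$. The matrices $T_N(|1-z|^2)$ and $L^TL$ differ by $O(1)$ in trace norm, and $\operatorname{Tr}(LHL^T)\le b\operatorname{Tr}A_0\le CbN$. Hence, uniformly in $b$,
$$M\ge F_0d-C_2b-o(1).$$

Now choose $\lambda\in(0,1/2)$ with $\lambda F_0>\kappa$. By the second estimate, we can fix $b_0$ such that
$$(\lambda F_0-\kappa)D(b_0)\ge2C_2b_0$$
for large $N$. By (16), we can then fix $b_1<b_0$ such that $D(b_1)/b_1^\lambda<D(b_0)/b_0^\lambda$ for large $N$.

Let $b$ maximize $D(b)/b^\lambda$ on $[b_1,b_0]$. Since $b>b_1$, the derivative at $b$ is nonnegative, that is, $d(b)\ge\lambda D(b)$. Concavity gives $D(b)/b\ge D(b_0)/b_0$. Therefore
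$$M-\kappa D\ge(\lambda F_0-\kappa)D-C_2b-o(1)\ge C_2b_1-o(1).$$

*Part (iv).* It suffices to treat TC. We first claim that
$$\operatorname{Tr}\big(\Sigma(XX^T)^2\big)\le C_3N\sigma^2\tag{17}$$
for large $N$, with $C_3$ independent of $p$. For multisines this holds because $\|X\|$ is bounded.

For Gaussian inputs, Wick's formula gives the $(s,s')$ entry of $\mathbb E(XX^T)^2$ as
$$\frac1{N^2}\sum_{j,k\le n,\ t\le N}\big[r_u(s-t)r_u(t-s')+r_u(s-t-j+k)r_u(t-s'-j+k)+r_u(s-s'-j+k)r_u(k-j)\big].$$
The absolute row sums are at most $3\|r_u\|_1^2$, so (17) holds in expectation.

On the set where $\|R\|_F^2\le CN$, we have $\|X\|\le CN^{1/4}$. On that set, $(N\sigma^2)^{-1/2}\|\Sigma^{1/2}XX^T\|_F$ is therefore $O(N^{-1/4})$-Lipschitz in $u$. Gaussian concentration about the median, applied to a Lipschitz extension, gives (17) almost surely.

Keep $\alpha=e^{-1/N}$ and use
$$V^THV=\max_\theta\big\{2V^TX\theta-\|X\theta\|^2-\theta^T\Theta\theta\big\}.$$
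Insert $\theta=tX^TV$ and average over the noise. By (13), (17) and $\langle f|1-z|^2\rangle=2(1-p)\sigma^2$,
$$M\ge2t\gamma\min\varphi-t^2\big(C_3+2e(1-p)\max\varphi/b\big)-o(1).$$
For a suitable $t$, this gives $M\ge c_0-o(1)$ whenever $1-p\le b$. Here $c_0>0$ is independent of $b$ and $p$.

By (16), we can fix $b$ so that $D\le c_0/2+o(1)$. Taking $\theta=\theta_0$ in (6) gives
$$B\le(1-p)^2/(b\min\varphi)+o(1).$$
The claim follows. ∎

*Proposition 3.* The proofs of (ii) and (iii) used only the rank-five relation, the polynomial norm bounds and (14). The first two persist with probability tending to one. For $n=\infty$, the term involving $x_{n+1}$ in (4) is absent.

The first part of (14) holds in probability by stationarity, with $\bar w=1$ if $\gamma=\infty$ or $n=\infty$. For the second part, split the lags into blocks $X^{(i)}$ of at most $N$ columns. Then
$$\|A_0\|_F\le\sum_{i\ge0}e^{-i}\|X^{(i)T}X^{(i)}\|_F.$$
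The $L^4$ argument in Appendix B gives, uniformly in $i$,
$$\mathbb E\big(N^{-1/2}\|X^{(i)T}X^{(i)}\|_F-C\big)_+\to0.$$

So, with probability tending to one, there is an input-dependent $\eta_1$ with $M-D\ge c_1$, where $c_1>0$ does not depend on the gain. At $\eta_1$, Chebyshev's inequality gives $Z=1+SB-M+o_p(1)$, and $D\le M\le1$. For $S<c_1/2$ we have $\Gamma(\eta_1)\le-c_1/2$. The cost comparison in the proof of Theorem 1(ii) then gives the output error bound. ∎

### G. Proofs of Theorem 3 and Corollary 1

Suppose first that
$$-N\log\alpha\to a<\infty,\qquad b\to b_\infty\in(0,\infty),\qquad\rho\to\rho_\infty.\tag{18}$$
We drop the subscript $\infty$ in the limits.

The tridiagonal matrix $\Theta=L_n^T\Lambda^{-1}L_n$ is bounded, and $\|R-T_n(\varphi)\|\to0$. So $\Theta+R$ is uniformly positive definite. Moreover,
$$ND=\log\det(\Theta+R)+\log\det\Lambda,\qquad N\sigma^2M=\operatorname{Tr}\big((\Theta+R)^{-1}X^T\Sigma X\big).$$
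By (4) and trigonometric approximation, $X^T\Sigma X$ differs from $T_n(f\varphi)$ by $o(N)$ in trace norm.

Cut the lags into blocks of length about $\epsilon N$. Up to errors of trace norm $O(\epsilon N)+o(N)$, both $\Theta+R$ and $T_n(f\varphi)$ are block diagonal with Toeplitz blocks. The symbol of $\Theta+R$ near lag $tN$ is $\varphi+e^{at}|1-\rho z|^2/b$.

Apply the Toeplitz limit theorems to each block and let $\epsilon\to0$, as in [23]. Since $\langle\log|1-\rho z|^2\rangle=0$, we obtain
$$M\to\mathcal M,\qquad D-N^{-1}\log(1+b'/b)\to\mathcal D.$$

Next, $\mu^TQ^{-1}\mu/N=\theta_0^T\big(R-R(\Theta+R)^{-1}R\big)\theta_0$. The matrices $R$ and $\Theta$ converge strongly on $\ell^2$ to the operators of the two quadratic forms in $\mathcal B$. By uniform positivity, $(\Theta+R)^{-1}$ converges strongly as well. Hence $B\to\mathcal B>0$.

Every triple allowed in the theorem is the limit (18) of a sequence with $b'\le N^C$. Therefore $\liminf\tau_N$ is at least the stated supremum.

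Conversely, consider any sequence with $(M-\operatorname{pen}(D))/B\ge\epsilon>0$. Lemma 2 gives $M\ge\epsilon\delta$, so $d\ge c$. As before, $D$ is bounded. If $b\to\infty$ along a subsequence, then (9) gives $k\ge cN$ and $D\to\infty$, which is impossible. So $b$ is bounded, and (8) forces $b\ge c$ and $N(1-\alpha)\le C$.

A subsequence therefore satisfies (18), with $\rho\to1$ for TC. Along it, $\liminf D\ge\mathcal D$. This gives the matching bound on $\limsup\tau_N$. ∎

*Corollary 1.* Here $f(0)/\sigma^2=(1+p)/(1-p)$ and $f(\pi)/\sigma^2=(1-p)/(1+p)$. Theorem 2 gives all the assertions except vanishing for TC when $p\le1/3$.

In that case, write $be^{-at}=(1-s)^2/s$. By (15),
$$\frac1{\sigma^2}\Big\langle\frac{fh_t}{1+h_t}\Big\rangle=\frac{(1-s)(1+ps)}{(1+s)(1-ps)}\le1-s=1-e^{-\langle\log(1+h_t)\rangle}.$$
The inequality is equivalent to $p(2+s)\le1$. Extend $h_t$ by zero to $t\in[0,1]$. Jensen's inequality then gives $\mathcal M\le1-e^{-\mathcal D}\le\mathcal D$. ∎

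### H. Proof of Theorem 4

*Part (i).* If $\tau_N^{\rm eb}(1)\le\epsilon/2$, there is nothing to prove. Otherwise, every nearly maximizing point for $\tau_N^{\rm eb}(1)$ satisfies $M-D\ge\epsilon B/4$. Lemma 2 gives $B>\delta$, so $D\ge M/F\ge\epsilon\delta/(4F)$. At such a point, the GML ratio in (2) exceeds the EB ratio by $(D-1+e^{-D})/B\ge c$.

*Part (ii).* Fix a smooth even function $\varphi_0$ with values in $[0,1]$, equal to $1$ for $|\omega|\le\pi/4$ and to $0$ for $\pi/2\le|\omega|\le\pi$. For $\lambda>1$, take
$$f=\varphi=\varphi_0+1/\lambda,\qquad\gamma=1-1/\lambda.$$
Then $1/4\le\sigma^2\le2$.

For GML, choose $a=0$ and $b=\lambda$. Then $h_t\ge\lambda f/4$, and
$$1-\mathcal M\le17/\lambda,\qquad\mathcal D\le\langle\log(4+\lambda\varphi)\rangle\le\tfrac12\log(25+5\lambda),\qquad\mathcal B\le4/\lambda.$$
For large $\lambda$, therefore,
$$\tau^{\rm gml}\ge\tfrac\lambda4\big((25+5\lambda)^{-1/2}-17/\lambda\big),$$
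which tends to infinity.

For EB, write $\mathcal M-\mathcal D=\int_0^\gamma\Psi(be^{-at})\,dt$, where
$$\Psi(x)=\frac1{\sigma^2}\Big\langle\frac{fh}{1+h}\Big\rangle-\langle\log(1+h)\rangle,\qquad h=\frac{x\varphi}{|1-z|^2}.$$
Uniformly in $\lambda$,
$$\Psi(x)\le\min\{1,C\sqrt x\}-\tfrac14\log(1+x/4).$$
So there are absolute constants $C_4$ and $x_0$ with $\int_0^\infty\Psi_+(x)\,dx/x\le C_4$ and $\Psi\le-1$ on $[x_0,\infty)$. It follows that $\mathcal M\le\mathcal D$ whenever $b\ge b_1:=x_0e^{C_4}$.

It remains to bound $\mathcal B$ from below for $b\le b_1$. For any $\theta\in\ell^2$,
$$z(1-\theta_1-z)=(1-z)(G_0-G_\theta)+\sum_{k\ge2}(\theta_k-\theta_{k-1})z^k.$$
On $|\omega|\le\pi/4$, where $\varphi\ge1$, the left side has $L^2$ norm at least an absolute constant, whatever $\theta_1$ is. Hence $\mathcal B\ge c$ for $b\le b_1$, uniformly in $\lambda$. Since $\mathcal M\le1$, we conclude that $\tau^{\rm eb}(1)\le1/c$. ∎
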